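# A secant-like iteration for elliptic equations with nowhere differentiable nonlinearities: superlinear convergence at Morse solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a secant-like iteration for the Dirichlet problem $-\Delta x=g(x)+f$ in a smooth bounded domain of $\mathbb R^d$. Each step uses values of $g$ and one linear problem. The solution is assumed to be of Morse type, with uniformly invertible divided differences. For $d\ge3$ we prove local Q-superlinear convergence for every continuous $g$, and even for every locally bounded Borel $g$ that is continuous at the critical values of the solution. Continuity at these values cannot be dropped. For $d\le2$ it is not enough, and we give sufficient moduli of continuity that are optimal for the iteration up to logarithmic factors. If $d\ge2$ and $g$ is Hölder continuous with exponent $\alpha\in(0,1)$, suitable parameters give any R-order below $(1+\sqrt{1+4\alpha})/2$, and an example shows that this bound is exact.

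*Keywords:* Secant-like method; Nondifferentiable operator; Superlinear convergence; Hardy inequality

## 1. Introduction

When an equation $H(x)=0$ in a Banach space has a nondifferentiable term, the derivative in Newton's method can be replaced by a divided difference, that is, a bounded linear operator with $[y,x;H](y-x)=H(y)-H(x)$. Hernández and Rubio [5] studied the family

$$y_n=x_n+(1-\lambda)(x_{n-1}-x_n),\qquad x_{n+1}=x_n-[y_n,x_n;H]^{-1}H(x_n)\tag{1}$$

under the condition

$$\|[x,y;H]-[v,w;H]\|\le\omega(\|x-v\|,\|y-w\|).\tag{2}$$

Nondifferentiability forces $\omega(0,0)>0$. Their theorem then needs $\omega(0,0)$ to be small and gives a linear rate, although their computations converge much faster. They also apply it to a boundary value problem $x''+g(x)=0$. This raises the question of how much regularity of $g$ is needed for superlinear convergence. We consider it for

$$H(x)=-\Delta x-g(x)-f=0\ \text{ in }\Omega\subset\mathbb R^d,\qquad x=\varphi\ \text{ on }\partial\Omega.\tag{3}$$

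Several sufficient conditions are known. If $g'$ is Hölder continuous with exponent $\alpha$, the secant method has R-order at least

$$Q(\alpha)=\tfrac12\big(1+\sqrt{1+4\alpha}\big);$$

see [4]. Semismoothness gives superlinear convergence of secant methods for scalar equations and certain composite systems [11], and of Newton-type methods in function spaces [1,13]. It requires a locally Lipschitz nonlinearity. The closest work is that of D. Wachsmuth and G. Wachsmuth [15]. They prove that $x\mapsto\operatorname{sign}x$ is differentiable, with values in a dual Sobolev space, at suitable functions whose gradient does not vanish on the zero set, and they deduce superlinear convergence of Newton's method in bang-bang control. For monotone non-Lipschitz nonlinearities, Christof [2] proves differentiability of the solution map in the case of a fractional power, and Vexler [14] obtains finite element estimates. None of these works gives a superlinear method for a general continuous $g$.

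We modify (1) by displacing $x_n$ by a constant function. Given $x_0$ and $\tau_0>0$, let

$$\begin{cases}y_n=x_n+\tau_n,\\ x_{n+1}=x_n-[y_n,x_n;H]^{-1}H(x_n),\\ \tau_{n+1}=(1-\lambda)\,\|\nabla(x_{n+1}-x_n)\|_{L^p}^{\theta},\end{cases}\tag{4}$$

where $\lambda\in[0,1)$, $\theta\in(0,1]$ and $p\ge2$. The divided difference is

$$[x+\tau,x;H]=-\Delta-D(x,\tau),\qquad D(x,\tau)=\frac{g(x+\tau)-g(x)}{\tau},$$

and it is inverted with zero boundary values.

Suppose that the solution $x^*$ is of Morse type and that the divided differences at $x^*$ are uniformly invertible. We show that, for a locally bounded Borel function $g$, local Q-superlinear convergence of (4), with suitable parameters, requires regularity of $g$ only at the finitely many critical values $c$ of $x^*$. The table gives the conditions on $|g(c\pm s)-g(c)|$ as $s\downarrow0$.

| Dimension | Sufficient (Theorem 3.1) | Not sufficient (Example 2) |
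|---|---|---|
| $d\ge3$ | $o(1)$ | $O(1)$ |
| $d=2$ | $o(\log^{-2}(1/s))$ | $O(\log^{-1}(1/s))$ |
| $d=1$ | $o(s^{1/2}\log^{-2}(1/s))$ | $O(s^{1/2})$ |

Thus the convergence theorem holds for **every continuous nonlinearity if and only if $d\ge3$**. No smallness, monotonicity or bounded variation is assumed. Under the same conditions on $x^*$, if $d\ge2$ and $g$ itself is $\alpha$-Hölder, every R-order below $Q(\alpha)$ is obtained for suitable parameters (Theorem 3.2). This is one derivative less than the classical theory requires. The results are local, and they concern (4) rather than (1).

The proof rests on three observations. Where $\nabla x\ne0$, an integration by parts removes the derivative from $g'(x)$, as in the classical pullback of distributions [6, Section 6.1]. Critical points cannot be avoided, since a solution with constant boundary values has one, but at a Morse point the integration by parts costs exactly the weight in Hardy's inequality. Finally, the constant displacement keeps $\Delta x_n$ bounded, so that the argument can be repeated at each step. The control of a rough potential through its representation as a divergence is familiar from Maz'ya and Verbitsky [8]. Smoothing the derivative while keeping the exact residual is the principle of smoothing Newton methods [1].

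Section 2 establishes substitutes for (2), and Section 3 contains the convergence theorems. Section 4 gives classes of problems that satisfy the hypotheses, and two examples on sharpness.

## 2. Preliminaries

Throughout, $\Omega$ is a smooth bounded domain, $f\in L^\infty(\Omega)$, $\varphi\in C^2(\overline\Omega)$, $g$ is a locally bounded Borel function, and $x^*$ is a bounded weak solution of (3). In Sections 2 and 3 only the values of $g$ near the range of $x^*$ matter. After multiplication by a smooth cutoff, we may therefore assume there that $g$ is bounded and compactly supported.

We write $\|h\|=\|\nabla h\|_{L^p}$ on $W^{1,p}_0(\Omega)$, and $\|\cdot\|_*$ for the norm of $W^{-1,p}=(W_0^{1,p'})^*$. The operator $-\Delta$ is an isomorphism between these spaces [12].

If $v\in H^1_0$ has a bounded Laplacian, then $\|v\|_{W^{2,q}}\le C_q\|\Delta v\|_\infty$ for every finite $q$ [3, Chapter 9]. Likewise, $x^*$ belongs to every $W^{2,q}$, and hence to $C^1(\overline\Omega)$. The Sobolev and Gagliardo–Nirenberg inequalities [9] then give

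$$\|v\|_\infty\le C_I\|\nabla v\|_{L^2}^{\theta_1}\|\Delta v\|_\infty^{1-\theta_1}\qquad\text{for }0<\theta_1<\theta_*:=\min\{1,4/(d+2)\}.\tag{5}$$

**Definition 2.1.** Let $Z=\{t\in\overline\Omega:\nabla x^*(t)=0\}$ and $\rho(t)=\operatorname{dist}(t,Z)$, with $\rho\equiv1$ if $Z=\emptyset$. We call $x^*$ a *Morse solution* if $Z$ is a finite subset of $\Omega$ and $c_0\rho\le|\nabla x^*|\le C_0\rho$ for some $c_0,C_0>0$.

For $x^*\in C^2(\overline\Omega)$, this means that all critical points are interior and have a nonsingular Hessian. For a function $\gamma$ on $\mathbb R$, put

$$\omega_\gamma(s)=\sup\{|\gamma(c+s')-\gamma(c)|:\ c\in x^*(Z),\ |s'|\le s\},$$

with the value $0$ if $Z=\emptyset$.

**Definition 2.2.** We call $g$ *admissible at $x^*$* if $\omega_g(s)=o(m(s))$ as $s\downarrow0$, where

$$m(s)=\begin{cases}1,&d\ge3,\\ \log^{-2}(1/s),&d=2,\\ s^{1/2}\log^{-2}(1/s),&d=1.\end{cases}$$

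In the rest of this section $x^*$ is a Morse solution. Fix $r_0\le1/100$ such that the balls $B(a,8r_0)$, $a\in Z$, are disjoint and contained in $\Omega$. Put $r_j=2^{-j}r_0$ and

$$A_0=\{\rho>r_0\},\qquad A_j=\{r_j<\rho<4r_j\},\qquad B_j=\{\rho<4r_j\}\quad(j\ge1).$$

Choose smooth functions $0\le\zeta_j\le1$ that vanish for $\rho\le r_j$, equal $1$ for $\rho\ge2r_j$, and satisfy $|\nabla\zeta_j|\le C/r_j$. Set $\chi_0=\zeta_0$ and $\chi_j=\zeta_j-\zeta_{j-1}$. Then $\chi_j$ vanishes outside $A_j$, and $1-\sum_{j<N}\chi_j$ vanishes outside $B_N$. We use the local norms

$$|h|_{p,j}=\|\nabla h\|_{L^p(A_j)}+r_j^{-1}\|h\|_{L^p(A_j)}.$$

The weight $w(r)=m(r^2)/r^2$ satisfies

$$\int_{B_1}w(\rho)h^2\le C\int_\Omega|\nabla h|^2,\qquad h\in H^1_0(\Omega).$$

This is Hardy's inequality for $d\ge3$ and its logarithmic version for $d=2$ (see [7]). For $d=1$ it holds because $w$ is integrable at $0$. Since $w$ decreases and $m$ does not, $w(r_j)\le16w(\rho)$ on $B_j$. The sets $A_j$ have bounded overlap, so

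$$\sum_{j\ge1}m(r_j^2)|h|_{2,j}^2+\sup_{j\ge1}w(r_j)\|h\|^2_{L^2(B_j)}\le C\|\nabla h\|^2_{L^2}.\tag{6}$$

For a function $u$ we write $e=u-x^*$ and $u_s=x^*+se$, $0\le s\le1$. Given $M>0$, consider the convex sets

$$\mathcal K_M=\{u:\ e\in H^1_0,\ \|\Delta e\|_\infty\le M\},\qquad \mathcal U_N=\{u\in\mathcal K_M:\ |e|\le\kappa\max(\rho,r_N)^2\},$$

where $\kappa\in(0,1]$ is fixed in the next lemma. Constants $C,c$ may depend on the problem, the parameters and $M$, but not on $j$, $N$, $u$ or $\tau$. With $C_1=8C_0+16$, every $u\in\mathcal U_N$ satisfies

$$|u-x^*(a)|\le C_1r_j^2\quad\text{on }B(a,4r_j),\qquad a\in Z,\ 1\le j\le N.\tag{7}$$

**Lemma 2.3.** *There is $\kappa>0$, depending on $M$, such that for $u\in\mathcal U_N$, $0\le j\le N$ and $1<q<\infty$,*

$$|\nabla u|\ge c_0r_j/2\ \text{ on }A_j,\qquad \|\nabla^2u\|_{L^q(A_j)}\le C_qr_j^{d/q}.$$

*Moreover, $|\nabla e|\le c_0r_j/2$ on $B_j$ for $1\le j\le N$.*

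**Proof.** Let $j\ge1$. We have $|e|\le64\kappa r_j^2$ on $\{\rho<8r_j\}$. The interior estimate for Poisson's equation [3, Section 3.4] reads

$$|\nabla e(t)|\le C\Big(r^{-1}\sup_{B(t,r)}|e|+rM\Big).$$

With $r=\sqrt\kappa\,r_j$, it gives $|\nabla e|\le C(1+M)\sqrt\kappa\,r_j$ on $B_j$. Both gradient bounds follow for small $\kappa$. On $B(a,8r_j)$ the function $u-x^*(a)$ is $O(r_j^2)$ and has a bounded Laplacian. The rescaled interior $W^{2,q}$ estimate [3, Theorem 9.11] gives the bound for $\nabla^2u$.

For $j=0$ we use $\|e\|_{W^{2,q}}\le C_qM$ and $\|e\|_\infty\le C\kappa$. By interpolation, $\|\nabla e\|_\infty\le c_0r_0/2$ for small $\kappa$. □

The next lemma bounds derivatives and increments of $\gamma(u)$ without using any derivative of $\gamma$.

**Lemma 2.4.** *Let $q>\max\{d,p,p'\}$, $u\in\mathcal U_N$ and $0\le j<N$. Let $\gamma$ have compact support, and consider either of the following cases:*

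(a) *$\gamma$ is Lipschitz, $h\in W_0^{1,p}$ and $T=\gamma'(u)h$;*

(b) *$\gamma$ is bounded and Borel, $h=e$ and $T=\gamma(u)-\gamma(x^*)$.*

*Then, for $\phi\in C_c^\infty(\Omega)$,*

$$\Big|\int\chi_jT\phi\Big|\le C(j)\,\|\gamma\|_{L^q(\mathbb R)}\,|h|_{p,j}|\phi|_{p',j},\tag{8}$$

$$\Big|\int\chi_jT\phi\Big|\le C\,\omega_\gamma(C_1r_j^2)\,|h|_{p,j}|\phi|_{p',j}\qquad(j\ge1).\tag{9}$$

*The constants do not depend on $\gamma$, and only the first depends on $j$.*

**Proof.** Put $\nu=\nabla u/|\nabla u|^2$. On $A_j$ we have $|\nu|\le C/r_j$ and $|\operatorname{div}\nu|\le C|\nabla^2u|/r_j^2$. Where $\nabla u\neq0$, preimages of null sets under $u$ are null. Hence $\gamma'(u)=\nu\cdot\nabla(\gamma(u))$ almost everywhere there, for Lipschitz $\gamma$ and any version of $\gamma'$.

First let $\gamma$ be bounded and Borel, and put $\Psi(s)=\int_{-\infty}^s|\gamma|^q$. The divergence theorem and Lemma 2.3 give

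$$\int_{A_j}|\gamma(u)|^q\le\int_\Omega\zeta_{j+1}\,\nu\cdot\nabla(\Psi(u))\le C(j)\sup\Psi=C(j)\|\gamma\|^q_{L^q(\mathbb R)}.\tag{10}$$

In case (a), let $b$ be constant on each component of $A_j$. Integration by parts yields

$$\Big|\int\chi_jT\phi\Big|=\Big|\int_{A_j}(\gamma(u)-b)\operatorname{div}(\chi_jh\phi\,\nu)\Big|\le C\int_{A_j}|\gamma(u)-b|\left(\frac{|h||\nabla\phi|+|\nabla h||\phi|}{r_j}+\frac{(1+|\nabla^2u|)|h\phi|}{r_j^2}\right).$$

For $1/\tilde p=1/p-1/q$, the rescaled Sobolev inequality gives $\|h\|_{L^{\tilde p}(A_j)}\le Cr_j^{1-d/q}|h|_{p,j}$. The same holds for $\phi$ with $p'$ in place of $p$. By Hölder's inequality and Lemma 2.3,

$$\Big|\int\chi_jT\phi\Big|\le Cr_j^{-d/q}\sup_{0\le s\le1}\|\gamma(u_s)-b\|_{L^q(A_j)}\,|h|_{p,j}|\phi|_{p',j}.\tag{11}$$

In case (b) with smooth $\gamma$, we have $T=\int_0^1\gamma'(u_s)e\,ds$ and $u_s\in\mathcal U_N$, so (11) holds again. By (10), both sides of (11) are continuous with respect to $\gamma$ in $L^q(\mathbb R)$. Thus (11) extends to bounded Borel $\gamma$.

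Taking $b=0$ and using (10) gives (8). Taking $b=\gamma(x^*(a))$ on the annulus around $a$ and using (7) gives (9). □

We shall use the averages $\gamma_\tau(s)=\tau^{-1}\int_0^\tau\gamma(s+s')\,ds'$, for which $D(u,\tau)=g_\tau'(u)$. The following result plays the role of (2) with $\omega(0,0)=0$.

**Lemma 2.5.** *Let $p=2$, let $g$ be admissible at $x^*$, and let $M,\eta>0$. There are $W\in L^\infty(\Omega)$ and $\delta>0$ such that*

$$\|(D(u,\tau)-W)h\|_*\le\eta\|h\|,\qquad \|g(u)-g(x^*)-We\|_*\le\eta\|e\|$$

*whenever $h\in H^1_0$, $u\in\mathcal K_M$, $0<\tau\le\delta$ and $\|e\|_\infty\le\tau$.*

**Proof.** By admissibility,

$$\vartheta_J:=\sup_{j>J}\frac{\omega_g((C_1+1)r_j^2)}{m(r_j^2)}\longrightarrow0\qquad(J\to\infty).$$

We first show that, if $\delta\le\kappa r_{J+1}^2$, then

$$\|(1-\zeta_J)D(u,\tau)h\|_*\le C\vartheta_J\|h\|,\qquad \|(1-\zeta_J)(g(u)-g(x^*))\|_*\le C\vartheta_J\|e\|,\tag{12}$$

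with $C$ independent of $J$.

*The divided difference near $Z$.* Let $N$ be the largest integer with $\kappa r_N^2\ge\tau$. Then $N>J$, $u\in\mathcal U_N$ and $\kappa r_N^2/4<\tau\le r_N^2$. For $J<j<N$ we have $\omega_{g_\tau}(C_1r_j^2)\le2\vartheta_Jm(r_j^2)$. By (7), on $B_N$ we have

$$|D(u,\tau)|\le2\vartheta_Jm(r_N^2)/\tau\le C\vartheta_Jw(r_N).$$

Therefore (9) gives

$$\Big|\int(1-\zeta_J)D(u,\tau)h\phi\Big|\le C\vartheta_J\Big(\sum_{J<j<N}m(r_j^2)|h|_{2,j}|\phi|_{2,j}+w(r_N)\|h\|_{L^2(B_N)}\|\phi\|_{L^2(B_N)}\Big).$$

The Cauchy–Schwarz inequality and (6) prove the first estimate in (12).

*The increment near $Z$.* For any $N>J$ with $u\in\mathcal U_N$, case (b) of (9) gives in the same way

$$\Big|\int(1-\zeta_J)(g(u)-g(x^*))\phi\Big|\le C\vartheta_J\|e\|\|\phi\|+C\vartheta_Jm(r_N^2)r_N^{d/2}\|\phi\|_{L^2(B_N)}.\tag{13}$$

If $u\in\mathcal U_N$ for all $N$, we let $N\to\infty$ and the last term disappears.

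Otherwise, take the largest $N$ with $u\in\mathcal U_N$. Since $u\notin\mathcal U_{N+1}$, some point $t$ satisfies

$$\kappa\max(\rho(t),r_{N+1})^2<|e(t)|\le\kappa\max(\rho(t),r_N)^2.$$

Hence $\rho(t)<r_N$ and $|e(t)|>\kappa r_N^2/4$. As $|\nabla e|\le Cr_N$ on $B_N$, we have $|e|\ge\kappa r_N^2/8$ on a ball of radius $cr_N$ around $t$. It follows that $r_N^{2+d/2}\le C\|e\|_{L^2(B_N)}$. By (6), the last term of (13) is at most

$$C\vartheta_Jw(r_N)\|e\|_{L^2(B_N)}\|\phi\|_{L^2(B_N)}\le C\vartheta_J\|e\|\|\phi\|.$$

This proves (12). Fix $J$ with $C\vartheta_J\le\eta/3$.

*The region away from $Z$.* Write $g=\psi+\gamma$ with $\psi\in C_c^\infty(\mathbb R)$. Note that $\|\gamma_\tau\|_{L^q}\le\|\gamma\|_{L^q}$. Summing (8) over $j\le J$, we can choose $\psi$ so close to $g$ in $L^q(\mathbb R)$ that

$$\|\zeta_J\gamma_\tau'(u)h\|_*\le\tfrac\eta3\|h\|,\qquad \|\zeta_J(\gamma(u)-\gamma(x^*))\|_*\le\tfrac\eta3\|e\|.$$

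Put $W=\zeta_J\psi'(x^*)$. The remaining terms satisfy

$$|\psi_\tau'(u)-\psi'(x^*)|\le2\delta\|\psi''\|_\infty,\qquad |\psi(u)-\psi(x^*)-\psi'(x^*)e|\le\delta\|\psi''\|_\infty|e|.$$

For small $\delta$, they contribute at most $\eta\|h\|/3$ and $\eta\|e\|/3$, respectively. □

For Hölder continuous $g$ there is a quantitative version. Put $\beta_*=0$ if $d\ge2$ and $\beta_*=1/2$ if $d=1$.

**Lemma 2.6.** *Let $g\in C^{0,\alpha}$, $\beta_*<\beta<\alpha\le1$, $p=d/(1-\beta)$, $M>0$ and $k\ge1$. There is $C$ such that, for each sufficiently small $\delta$, some $W_\delta\in L^\infty(\Omega)$ satisfies*

$$\|(D(u,\tau)-W_\delta)h\|_*\le C\delta^{\alpha-\beta}\|h\|,\qquad \|g(u)-g(x^*)-W_\delta e\|_*\le C\delta^{\alpha-\beta}\|e\|$$

*whenever $h\in W^{1,p}_0$, $u\in\mathcal K_M$, $0<\tau\le\delta$ and $\|e\|\le k\tau$.*

**Proof.** Since $p>\max\{d,2\}$, we have $\|h\|_\infty\le c_S\|h\|$, $\|eh\|\le C\|e\|\|h\|$ and $|h|_{p,j}\le Cr_j^{-\beta}\|h\|$.

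Let $\|\nabla\phi\|_{L^{p'}}\le1$. The Sobolev and Hölder inequalities bound $\|\phi\|_{L^{p'}(B_j)}$ by $Cr_j$ if $d\ge2$, and by $Cr_j^\beta$ if $d=1$. Thus $r_j^{2\beta}|h|_{p,j}|\phi|_{p',j}$ is at most $Cr_j^\beta\|h\|$ or $Cr_j^{2\beta-1}\|h\|$, respectively, and is summable in $j$. In both cases, $\|\phi\|_{L^1(B_j)}\le Cr_j^{2-2\beta}$.

Suppose $\|e\|\le k\sigma$ with $\sigma>0$ small, and let $N$ be the largest integer with $\kappa r_N^2\ge c_Sk\sigma$. Then $u\in\mathcal U_N$. Use (8) for $j=0$, (9) for $1\le j<N$, and the $L^1$ bound on $B_N$. In both cases of Lemma 2.4, for $\gamma$ supported in a fixed compact interval, we obtain

$$\|T\|_*\le C\|\gamma\|_{C^{0,\beta}}\|h\|+C\sigma^{1-\beta}\|T\|_\infty.\tag{14}$$

Let $\psi$ be a standard mollification of $g$ at scale $\delta$, and put $W_\delta=\psi'(x^*)$. We have $\|\psi^{(i)}\|_\infty\le C\delta^{\alpha-i}$ for $i=1,2$. From $\|g(\cdot+s)-g\|_{C^{0,\beta}}\le C|s|^{\alpha-\beta}$ we also get

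$$\|g-\psi\|_{C^{0,\beta}}+\|g_\tau-\psi\|_{C^{0,\beta}}+\delta\|\psi'\|_{C^{0,\beta}}\le C\delta^{\alpha-\beta}.$$

We apply (14) three times. In case (a), with $\gamma=g_\tau-\psi$ and $\sigma=\tau$, we have $\|\gamma'\|_\infty\le C\tau^{\alpha-1}$. Hence

$$\|(D(u,\tau)-\psi'(u))h\|_*\le C\delta^{\alpha-\beta}\|h\|.$$

In case (a), with $\gamma=\psi'$, $\sigma=\delta$, and $u_s,eh$ in place of $u,h$, we get $\|\psi''(u_s)eh\|_*\le C\delta^{\alpha-\beta-1}\|e\|\|h\|$. Integration in $s$ gives

$$\|(\psi'(u_s)-W_\delta)h\|_*\le C\delta^{\alpha-\beta}\|h\|,\qquad 0\le s\le1.$$

In case (b), with $\gamma=g-\psi$ and $\sigma=\|e\|\neq0$, we have $\|T\|_\infty\le C\|e\|^\alpha$. Hence

$$\|(g-\psi)(u)-(g-\psi)(x^*)\|_*\le C\delta^{\alpha-\beta}\|e\|.$$

These three estimates and $\psi(u)-\psi(x^*)=\int_0^1\psi'(u_s)e\,ds$ prove the lemma. □

## 3. Local convergence results

We use the following conditions:

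(I) $x^*$ is a Morse solution of (3).

(II) There is $C_*>0$ such that $[x^*+\tau,x^*;H]:H^1_0\to H^{-1}$ has an inverse of norm at most $C_*$ for arbitrarily small values of $\tau>0$.

(III) $g$ is admissible at $x^*$. For $d\ge3$, this only means that $g$ is continuous at the critical values of $x^*$.

Condition (II) is the usual nonsingularity assumption. Indeed, under (I) and (III), Lemma 2.5 shows that multiplication by $D(x^*,\tau)$ converges in operator norm, as $\tau\downarrow0$, to some $V:H_0^1\to H^{-1}$. This limit is compact, so (II) holds exactly when $-\Delta-V$ is injective. For $g\in C^1$ one has $V=g'(x^*)$.

The starting data will satisfy

$$x_0\in\mathcal K_M,\qquad (1-\lambda)\|x_0-x^*\|^\theta\le\tau_0,\qquad 0<\tau_0\le\delta.\tag{15}$$

We write $e_n=x_n-x^*$, and stop the iteration if it reaches $x^*$.

**Theorem 3.1.** *Assume* (I)–(III), *and let $p=2$, $\lambda\in[0,1)$ and $0<\theta<\min\{1,4/(d+2)\}$. For every $M>0$ there is $\delta>0$ such that, under* (15), *the sequence* (4) *is well defined. Either it reaches $x^*$, or it converges to $x^*$ in $C^1(\overline\Omega)$ and*

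$$\lim_{n\to\infty}\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|}=0.$$

*Moreover, $x^*$ is the only solution of* (3) *with $\|x-x^*\|_\infty\le\delta$.*

**Proof.** We may assume $M>6\|g\|_\infty$. Fix $\theta_1\in(\theta,\theta_*)$.

First we estimate one step. Let $0<\eta\le1/(8C_*)$, and let $\delta(\eta)$ be given by Lemma 2.5. Suppose that $u\in\mathcal K_M$, $\|e\|_\infty\le\tau$ and $0<\tau\le\delta(\eta)$. Choose $\tau'\le\delta(\eta)$ as in (II). By Lemma 2.5, the operators $L=[u+\tau,u;H]$ and $[x^*+\tau',x^*;H]$ differ by at most $2\eta$ in norm. Hence $L$ is invertible and $\|L^{-1}\|\le2C_*$. The new error $e_+=e-L^{-1}H(u)$ satisfies

$$Le_+=g(u)-g(x^*)-D(u,\tau)e.\tag{16}$$

The two estimates of Lemma 2.5 give

$$\|e_+\|\le4C_*\eta\|e\|\le\tfrac12\|e\|.\tag{17}$$

Next we show by induction that

$$x_n\in\mathcal K_M,\qquad \|e_n\|\le2^{-n}\|e_0\|,\qquad (1-\lambda)\|e_n\|^\theta\le\tau_n\le2\delta.\tag{18}$$

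Take $2\delta\le\delta(1/(8C_*))$. Since $\theta_1>\theta$, we can also take $\delta$ so small that (18) implies

$$C_I\|e_n\|^{\theta_1}M^{1-\theta_1}\le\tau_n.\tag{19}$$

Assume (18) for some $n$ with $e_n\ne0$. By (5) and (19), $\|e_n\|_\infty\le\tau_n$. Thus $x_{n+1}$ exists and $\|e_{n+1}\|\le\|e_n\|/2$. Consequently,

$$\|e_{n+1}\|\le\tfrac12\|e_n\|\le\|x_{n+1}-x_n\|\le2\|e_n\|\le2\|e_0\|.\tag{20}$$

Together with (15), this gives $\tau_{n+1}>0$ and the required bounds for $\tau_{n+1}$.

It remains to bound $\mu=\|\Delta e_{n+1}\|_\infty$. This number is finite by elliptic regularity, since (16) has a bounded coefficient and a bounded right-hand side. Equation (16) can be written as

$$-\Delta e_{n+1}=g(x_n)-g(x^*)+\big(g(x_n+\tau_n)-g(x_n)\big)\frac{e_{n+1}-e_n}{\tau_n}.\tag{21}$$

By (5) and (19), $\|e_{n+1}\|_\infty\le\tau_n(\mu/M)^{1-\theta_1}$. Hence

$$\mu\le4\|g\|_\infty+2\|g\|_\infty(\mu/M)^{1-\theta_1}.$$

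If $\mu>M$, the right-hand side is at most $6\|g\|_\infty\mu/M<\mu$, which is impossible. So $x_{n+1}\in\mathcal K_M$, and the induction is complete.

By (18) and (20), $\tau_n\to0$. For each $\eta$, estimate (17) therefore applies to all large $n$, and the convergence is Q-superlinear. The iterates are bounded in every $W^{2,q}$, so they also converge in $C^1(\overline\Omega)$.

Finally, a solution $u$ with $\|e\|_\infty\le\delta$ belongs to $\mathcal K_M$. The step from $u$ with $\tau=\delta$ gives $e_+=e$, and (17) forces $e=0$. □

We understand R-order in the sense of [10, Chapter 9].

**Theorem 3.2.** *Assume* (I) *and* (II), *and let $g$ be locally Hölder continuous with exponent $\alpha\in(\beta_*,1]$. Take $\beta\in(\beta_*,\alpha)$, $p=d/(1-\beta)$, $\theta=1$ and $\lambda\in[0,1)$. For every $M>0$ there are $\delta,C>0$ such that, under* (15), *the sequence* (4) *is well defined, converges to $x^*$ and satisfies*

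$$\|e_{n+1}\|\le C\|e_{n-1}\|^{\alpha-\beta}\|e_n\|,\qquad n\ge1.\tag{22}$$

*In particular, its R-order is at least $Q(\alpha-\beta)$.*

**Proof.** Put $k=1/(1-\lambda)$. We may assume $M\ge2\|g\|_\infty(1+2kc_S)$.

By Lemma 2.6, the operators $D(x^*,\tau):W^{1,p}_0\to W^{-1,p}$ converge in norm to a compact operator $V$, and $\|V-W_\tau\|\le C\tau^{\alpha-\beta}$. If $(-\Delta-V)h=0$, then $[x^*+\tau,x^*;H]h\to0$ in $W^{-1,p}\subset H^{-1}$, and (II) gives $h=0$. By the Fredholm alternative, $-\Delta-V$ is an isomorphism from $W_0^{1,p}$ onto $W^{-1,p}$.

Assume (18) with $\theta=1$. We apply Lemma 2.6 with both of its parameters $\tau,\delta$ equal to $\tau_n$. It shows that $[y_n,x_n;H]$ is within $C\tau_n^{\alpha-\beta}$ of $-\Delta-V$. If the number $\delta$ in (15) is small, this operator has a uniformly bounded inverse, and (16) gives

$$\|e_{n+1}\|\le C\tau_n^{\alpha-\beta}\|e_n\|\le\tfrac12\|e_n\|.$$

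Hence (20) holds. Moreover, $\|e_{n+1}-e_n\|_\infty\le2kc_S\tau_n$, so (21) gives $x_{n+1}\in\mathcal K_M$. Thus (18) holds for all $n$.

Since $\tau_n\le2\|e_{n-1}\|$, we obtain (22). The resulting R-order is at least the positive root of $z^2=z+\alpha-\beta$, which is $Q(\alpha-\beta)$. □

**Remark.** For continuous $g$, the requirement $x_0\in\mathcal K_M$ costs one Poisson problem. Given any $v$ uniformly close to $x^*$, solve $-\Delta x_0=g(v)+f$ with boundary values $\varphi$. Then $\|\Delta(x_0-x^*)\|_\infty$ is small, and so is $\|x_0-x^*\|$.

## 4. Applications

The first example describes problems that satisfy the hypotheses. The second shows that the dependence on the dimension in (III) is real, and the third shows that the order in Theorem 3.2 is sharp. We write $\mathcal G$ for the inverse of $-\Delta$ with zero boundary values, and $\mathbf 1_s$ for the indicator function of $\{|t|^2\le s\}$.

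### 4.1. Example 1

If $g$ is nonincreasing, then $D(x^*,\tau)\le0$, so (II) holds with $C_*=1$.

*Balls.* Let $\Omega$ be a ball centred at the origin in dimension $d\ge3$, let $f=\varphi=0$, and let $g$ be any positive, continuous, nonincreasing function. The solution is unique, hence radial, and

$$|(x^*)'(r)|=r^{1-d}\int_0^rs^{d-1}g(x^*(s))\,ds$$

is comparable to $r$. Thus (I)–(III) hold with no further assumption on $g$.

*General domains.* Let $g$ be bounded, nonincreasing and $\alpha$-Hölder with $\alpha>\beta_*$. Fix $0<\alpha'<\alpha$ and consider

$$x\mapsto(-\Delta x-g(x),\,x|_{\partial\Omega}),\qquad C^{2,\alpha'}(\overline\Omega)\to C^{0,\alpha'}(\overline\Omega)\times C^{2,\alpha'}(\partial\Omega).$$

This map is onto by Schauder's fixed point theorem and elliptic regularity. The comparison principle gives uniqueness and continuous dependence in the maximum norm. On bounded subsets of $C^1$, uniform convergence of $x$ implies convergence of $g(x)$ in $C^{0,\alpha'}$. By the Schauder estimates, the map is therefore a homeomorphism.

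Morse functions without critical points on the boundary form an open subset of $C^{2,\alpha'}(\overline\Omega)$. This subset is dense, by Sard's theorem, because one may add a small linear function. Hence both theorems apply for an open dense set of data $(f,\varphi)$. This includes the case where $-g$ is the Cantor function, whose derivative vanishes almost everywhere.

*Nowhere differentiable nonlinearities.* Let $d\ge3$, let $g_0$ be any continuous function, and let $x^*\in C^2(\overline\Omega)$ be a Morse function without critical points on the boundary. Put $g=\mu g_0$, $f=-\Delta x^*-g(x^*)$ and $\varphi=x^*$. Conditions (I) and (III) hold. Since $V=\mu V_0$ with $V_0$ compact, (II) holds for all real $\mu$ outside a discrete set.

### 4.2. Example 2

Let $\Omega$ be the unit ball, $f=-2d$ and $\varphi=1$. For $0<s\le1/4$ put

$$\ell(s)=1\quad(d\ge3),\qquad \ell(s)=1/\log(1/s)\quad(d=2),\qquad \ell(s)=\sqrt s\quad(d=1),$$

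and extend $\ell$ as a constant for $s\ge1/4$. The explicit radial formula for $\mathcal G\mathbf 1_s$ gives constants $0<c_1\le c_2$ such that, for $0<s\le1/4$,

$$\mathcal G\mathbf 1_s\ge c_1s/\ell(s)\ \text{ on }\{|t|^2\le s\},\qquad \mathcal G\mathbf 1_s\le c_2s/\ell(s)\ \text{ on }\Omega.\tag{23}$$

With $b=1/(10c_2)$, define

$$g(s)=0\quad(s\ge0),\qquad g(s)=-b\,\ell(-s)\quad(s<0).$$

Then $x^*=|t|^2$ is a Morse solution and $[x^*+\tau,x^*;H]=-\Delta$. Thus (I) and (II) hold. For $d\le2$ the function $g$ is continuous, and for $d\ge3$ it has a single jump, at the critical value.

Take the parameters of Theorem 3.1, $e_0=-\varepsilon(1-|t|^2)$ with $\varepsilon>0$ small, and any $\tau_0\ge(1-\lambda)\|e_0\|^\theta$. We show that **the iteration converges, but only linearly**.

Put $\mu_n=\|e_n\|_\infty$. Since $\theta<1$, we have $\mu_0\le\tau_0/4$. Suppose that $\mu_n\le\min\{\varepsilon,\tau_n/4\}$. Then $x_n+\tau_n\ge0$, so $D(x_n,\tau_n)=|g(x_n)|/\tau_n$. Also $|g(x_n)|\le b\,\ell(\mu_n)\mathbf 1_{\mu_n}$, and (23) gives $\mathcal G|g(x_n)|\le\mu_n/10$. The map $h\mapsto\mathcal G(D(x_n,\tau_n)h)$ thus has norm at most $1/40$ on $L^\infty$, and the next step is well defined. By (21),

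$$e_{n+1}=-\mathcal G\Big[|g(x_n)|\Big(1-\frac{e_{n+1}-e_n}{\tau_n}\Big)\Big].$$

It follows that $\mu_{n+1}\le\mu_n/8+\mu_{n+1}/40$, and so $\mu_{n+1}\le\mu_n/7$. In particular, $|e_{n+1}-e_n|\le\tau_n/2$. Hence

$$\|\Delta e_{n+1}\|_\infty\le\tfrac32\|g\|_\infty,\qquad e_{n+1}\le-\tfrac12\mathcal G|g(x_n)|.\tag{24}$$

The function $v=x_{n+1}-x_n$ has a uniformly bounded Laplacian, so $\|v\|^2\le C\varepsilon$. For small $\varepsilon$, inequality (5) with $\theta_1>\theta$ gives

$$6\mu_{n+1}\le\|v\|_\infty\le C\|v\|^{\theta_1}\le\tau_{n+1}.$$

This closes the induction and proves convergence.

For the lower bound, put $s_n=(bc_1/4)^n\varepsilon/4$. We claim that $e_n\le-2s_n$ on $\{|t|^2\le s_n\}$. This holds for $n=0$. If it holds for $n$, then $x_n\le-s_n$ on that ball, so $|g(x_n)|\ge b\,\ell(s_n)\mathbf 1_{s_n}$. By (23) and (24), we get $e_{n+1}\le-bc_1s_n/2=-2s_{n+1}$ there, which proves the claim.

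Consequently, $\|e_n\|\ge c\|e_n\|_{L^2}\ge c\,s_n^{1+d/4}$. The convergence is not even R-superlinear. This proves the last column of the table in Section 1. For $d\le2$, the logarithmic gap between the two columns is left open.

### 4.3. Example 3

Let $\beta_*<\alpha<1$, $\Omega=B(0,R)$, $g(s)=|s|^\alpha$, $f=-2d-|t|^{2\alpha}$ and $\varphi=R^2$. Again $x^*=|t|^2$ is a Morse solution. The function $P=\alpha|t|^{2\alpha-2}$ belongs to $L^q$ for some $q>\max\{1,d/2\}$. By Sobolev's inequality, we can fix $R$ so small that

$$\int Ph^2\le\tfrac12\int|\nabla h|^2,\qquad h\in H_0^1(\Omega).$$

For $u\ge x^*$, concavity of $g$ on $[0,\infty)$ gives $0\le D(u,\tau)\le g'(u)\le P$. Hence (II) holds, and $-\Delta-D(u,\tau)$ satisfies the maximum principle.

Take any parameters allowed in Theorem 3.2, $e_0=\varepsilon(R^2-|t|^2)$ with $\varepsilon>0$ small, and $\tau_0=(1-\lambda)\|e_0\|$. If $e_n\ge0$, concavity shows that the right-hand side of (16) is at least $(g'(x_n)-D(x_n,\tau_n))e_n\ge0$. By induction, all the errors are nonnegative, and

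$$e_{n+1}\ge\mathcal G\big[(g'(x_n)-D(x_n,\tau_n))e_n\big].$$

Moreover,

$$g'(x_n)-D(x_n,\tau_n)=\tau_n^{\alpha-1}F(x_n/\tau_n),\qquad F(y)=\alpha y^{\alpha-1}+y^\alpha-(y+1)^\alpha.$$

The function $F$ has a positive lower bound on each interval $(0,C]$. By (18), $x_n\le C\tau_n$ on $\{|t|^2\le\tau_n\}$.

Let $a_n$ be the minimum of $e_n$ on this ball, so that $a_0>0$. For small $s$, the radial formula gives $\mathcal G\mathbf 1_s\ge c\,s^{1-\beta_*}$ on $\{|t|^2\le2s\}$. By (18) and (20), $\tau_{n+1}\le2\tau_n$ and $\tau_n\ge c\|e_{n-1}\|\ge c\,a_{n-1}$. Therefore

$$a_{n+1}\ge c\,\tau_n^{\alpha-\beta_*}a_n\quad(n\ge0),\qquad a_{n+1}\ge c\,a_{n-1}^{\alpha-\beta_*}a_n\quad(n\ge1).$$

It follows that $\log(1/a_n)=O(Q(\alpha-\beta_*)^n)$. Since $\|e_n\|\ge c\,a_n$, the R-order of this sequence lies between $Q(\alpha-\beta)$ and $Q(\alpha-\beta_*)$.

Letting $\beta\downarrow\beta_*$, we conclude that the supremum of the R-orders that the iterations of Theorem 3.2 can guarantee under (I) and (II) is exactly $Q(\alpha)$ for $d\ge2$, and $Q(\alpha-\tfrac12)$ for $d=1$.
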